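\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Optimal Sampling of Generative Diffusion Models with Nonlinear Drift and State-Dependent Noise via Higher-Order Harnack Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many score evaluations a diffusion model on $\R^n$ needs when its forward process has nonlinear drift and state-dependent noise. The process is uniformly elliptic with dimension-free derivative bounds, the data may be singular, and the learned score has inverse-polynomial mean-square error. We construct a sampler that adds at most $\varepsilon$ to the initial Kullback--Leibler (KL) divergence and uses $\sqrt n\,\mathrm{polylog}(n/\varepsilon)$ evaluations in expectation. We also show that every forward process in the class requires this many, up to logarithms. The square-root law was previously known for linear forward processes, whose transition kernel is Gaussian. In place of the Gaussian formulas we prove differential Harnack inequalities of every even order, with constants polylogarithmic in $n$.
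\end{abstract}

\noindent\textbf{Key words.} Diffusion models, state-dependent diffusion, query complexity, Harnack inequality, probability flow, Kullback--Leibler divergence.

\noindent\textbf{MSC codes.} 60J60, 65C30, 68Q25, 68T07.

\section{Introduction}

A generative diffusion model pairs a forward process, which is chosen, with a backward process, which is learned \cite{song}. The forward process is a stochastic differential equation (SDE) with drift $b$ and diffusion matrix $A$. Its marginals $\rho_t$ can be traversed backward once the score $\nabla\log\rho_t$ is known. Since the score is represented by a large network, the cost of a sample is measured by the number of score evaluations.

Time reversal does not require a linear forward process. Nonlinear drifts allow non-Gaussian reference laws \cite{singhal}, and state-dependent noise arises for data with a geometry \cite{debortoli}. Wu and Zhang \cite{wz} analyze a general pair $(b,A)$ through its entropy production rate, and argue that errors should be accumulated on marginals instead of paths. They leave open the dependence on the dimension $n$, and the treatment of higher-order solvers and non-Gaussian endpoints. One question lies behind these: \emph{how many score evaluations does a general forward process cost?}

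For linear forward processes the answer is $\sqrt n$ up to logarithms, when the score is polynomially accurate \cite{xp,settling,wangzhang}. The upper bounds use the identity $X_t=\alpha_tX_0+\beta_t\xi$ throughout. It makes the score a posterior mean, its Jacobian a posterior covariance, and the posteriors an exponential family. For a general SDE there is not even a formula for the transition density.

We show that what survives is a family of one-sided inequalities. With time and space measured in their natural units, and outside a set of negligible probability,
\begin{equation}\label{eq:intro}
(\partial_w-\alpha)^m\rho\ \ge\ -M^m\rho,\qquad m=2,4,6,\dots,
\end{equation}
simultaneously for all unit space-time directions $w$ (Theorem \ref{thm:harnack}). The order $m$ may be logarithmic in $n$, the real number $\alpha$ may be polynomially large, and $M$ is polylogarithmic. The case $m=2$ is a lower bound on the Hessian of $\log\rho$. The higher cases say that on a segment where $\rho$ stays comparable to an exponential, $\log\rho$ is very close to a polynomial. No two-sided bound on the derivatives is needed, which is what permits arbitrary data. The paper has three main conclusions.

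\textbf{A square-root upper bound.} For every forward process satisfying Assumption \ref{ass:coef}, a sampler running from time $T$ to an early-stopping time $\delta$ achieves
\[
\DKL(\rho_\delta\,\|\,\text{output})\le \DKL(\rho_T\,\|\,\text{initial law})+\varepsilon
\]
with $T\sqrt n\,\mathrm{polylog}(nT/\delta\varepsilon)$ expected evaluations from an accurate initial law (Theorem \ref{thm:total}). No regularity is assumed of the data or of the learned score.

\textbf{Optimality for each process.} Every process in the class needs $\sqrt n/\mathrm{polylog}$ evaluations on some data (Theorem \ref{thm:lower}). Thus no choice of regular drift or noise is polynomially better or worse, in the worst case, than the Ornstein--Uhlenbeck (OU) process.

\textbf{Heat kernel estimates in high dimension.} The inequalities \eqref{eq:intro} hold for time-dependent, non-reversible diffusions with multiplicative noise, and do not refer to any sampler.

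\subsection{Relation to existing work}

For linear forward processes, bounds linear in $n$ were proved in \cite{benton,conforti}. The marginal KL rate of the standard sampler is studied in \cite{jiao}, and logarithmic dependence on $\varepsilon$ was reached in \cite{ccdr}. The closest results are those of Chen, Chen, Chewi, Lu, Wang and Zhang \cite{settling} and of Wang and Zhang \cite{wangzhang}. Three features of our sampler appear there first: steps inversely proportional to the Frobenius norm of the score Jacobian, polynomial prediction of the probability flow, and random perturbation of query points. Those papers also find the sharp trade-off with the score error, which we do not. Our lower bound uses the random code of unknown rate introduced by Xun and Price \cite{xp}. Beyond linear processes, \cite{debortoli,wz} give bounds whose dimension dependence is not resolved, and \cite{vu} gives a bound linear in the dimension on complex projective space. We know of no earlier sublinear bound for nonlinear forward processes and arbitrary data.

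Second-order Harnack inequalities go back to Li and Yau \cite{liyau} and Hamilton \cite{hamilton}. We prove \eqref{eq:intro} by differentiating a coupling by change of measure, of the kind developed by Wang \cite{wang11,wang14}. The derivatives are estimated in tensor norms similar to those of \cite{dny}, using the noncommutative Khintchine inequality \cite{lpp}. The use of a semigroup to obtain Lipschitz bounds off a small set follows \cite{abt}. Here it becomes a test that the sampler can run.

\section{Background}

\subsection{Forward diffusion process}

The forward process on $\R^n$ is
\begin{equation}\label{eq:sde}
\di X_t=b(t,X_t)\di t+\sigma(t,X_t)\di W_t,\qquad X_0\sim\mu_0,\qquad A=\tfrac12\sigma\sigma^T .
\end{equation}
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Dividing the indices of a tensor $\mathsf T$ into two nonempty groups turns it into a matrix, called a flattening. The \emph{split norm} $\|\mathsf T\|_*$ is the largest operator norm of a flattening. For random $\mathsf T$, put $\|\mathsf T\|_{*,q}=(\E\|\mathsf T\|_*^q)^{1/q}$.

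\begin{assumption}\label{ass:coef}
There is $K\ge1$ such that $\|\sigma^{-1}\|\le K$ and, with $B_j=K^{j+1}(j!)^K$, for all $l,m\ge0$,
\[
\|\partial_t^l\nabla^m\sigma\|_*\le B_{l+m},\qquad
\|\partial_t^l\nabla^{m+1}b\|_*\le B_{l+m},\qquad
|\partial_t^lb(t,0)|\le B_l\sqrt n .
\]
\end{assumption}

\begin{assumption}\label{ass:data}
$\|X_t\|_{L^p}\le Kp\sqrt n$ for all $p\ge2$ and $0\le t\le T+1$.
\end{assumption}

Unless stated otherwise, $C$ denotes a constant depending only on $K$, which may change from line to line.

\begin{example}
Every flattening of a diagonal tensor has norm equal to the largest absolute entry. So Assumption \ref{ass:coef} holds, with $K$ independent of $n$, for
\[
b(y)=U_0y+U_1\tanh(U_2y),\qquad \sigma(y)=V_0+V_1\,\mathrm{diag}(\tanh(V_2y))\,V_3 ,
\]
whenever the matrices $U_i,V_i$ and $\sigma^{-1}$ have bounded operator norms. The matrices may be dense and the hidden layers arbitrarily wide. By Lemma \ref{lem:tensor}(a), networks of any fixed depth are also allowed. Assumption \ref{ass:data} holds for any data on $[-1,1]^n$ if $T$ is bounded, and uniformly in $T$ if $y\cdot b\le Cn-|y|^2/C$.
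\end{example}

If $\|\mathsf T\|_*\le1$ and the indices range over $n$ values, then $|\mathsf T|\le\sqrt n$. Any partial trace that leaves an index free has Frobenius norm at most $\sqrt n$. Contracting one index with a vector or matrix $B$ gives Frobenius norm at most $|B|$. We need two more rules.

\begin{lemma}\label{lem:tensor}
(a) If $\mathsf S$ and $\mathsf T$ each have at least two indices, contracting one index of $\mathsf S$ with one of $\mathsf T$ gives split norm at most $\|\mathsf S\|_*\|\mathsf T\|_*$.

(b) Let $\mathsf N_r$ be an adapted tensor with $m+1\ge3$ indices, each taking at most $n+1$ values, one of which is contracted with $\di W_r$. For $q\ge3+m\log(2n+2)$,
\[
\Big\|\int\mathsf N_r\di W_r\Big\|_{*,q}\le C\sqrt q\,\Big(\int\|\mathsf N_r\|_{*,q}^2\di r\Big)^{1/2}.
\]
For $m=1$ the same holds for the Euclidean norm of the integral, with an extra factor $\sqrt{n+1}$.
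\end{lemma}

\begin{proof}
(a) Fix a flattening. After transposing if necessary, $\mathsf S$ has a free row index and $\mathsf T$ has a free column index. Treat the contracted index as a column of $\mathsf S$ and a row of $\mathsf T$. The flattening is then $(\mathsf S\otimes I)(I\otimes\mathsf T)$.

(b) Fix a flattening and pass to its symmetric dilation $Z=\sum_j\int N_j\di W^j$, of size $d\le2(n+1)^m$. Then $\|\sum_jN_j^2\|\le\|\mathsf N\|_*^2$, because the two diagonal blocks correspond to placing $j$ among the columns or among the rows. For $f(z)=|z|^q$, convexity of $f''$ bounds the second derivative of $\tr f(Z)$ in direction $N$ by $\tr(f''(Z)N^2)$. It\^o's formula and H\"older's inequality give
\[
\frac{\di}{\di r}\big(\E\tr|Z|^q\big)^{2/q}\le q\,d^{2/q}\|\mathsf N_r\|_{*,q}^2 .
\]
Sum the resulting $q$th moments over the at most $2^m$ flattenings. For $m=1$, view the integral as a one-column matrix and use $\|\sum_jN_j^2\|\le|\mathsf N|^2$.
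\end{proof}

For $t>0$ the law of $X_t$ has a smooth positive density $\rho_t=\rho(t,\cdot)$ \cite{ks}. Let $p_{t,t'}$ and $P_{t,t'}$ be the transition density and operator. Assumption \ref{ass:coef} gives $|b(t,y)-b(t,y')|+|\sigma(t,y)-\sigma(t,y')|\le C|y-y'|$. With ellipticity, this yields the following dimension-free estimates for $0<t'-t\le1$ (\cite[Theorem 1.1]{wang11} and \cite{el}):
\begin{gather}
\DKL\big(p_{t,t'}(y,\cdot)\,\|\,p_{t,t'}(y',\cdot)\big)\le\frac{C|y-y'|^2}{t'-t},\label{eq:overlap}\\
|\nabla P_{t,t'}f|^2\le CP_{t,t'}|\nabla f|^2,\qquad
|\nabla P_{t,t'}f|^2\le\frac{C}{t'-t}\big(P_{t,t'}f^2-(P_{t,t'}f)^2\big).\label{eq:grad}
\end{gather}
On longer intervals they hold with $C$ depending on the length.

\subsection{Backward process and current velocity}

Put $s=\nabla\log\rho$ and $H=\nabla^2\log\rho$. The Fokker--Planck equation reads
\[
\partial_t\rho=\mathcal L\rho:=-\nabla\cdot(b\rho)+\nabla\nabla:(A\rho)=-\nabla\cdot(v\rho),
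\qquad v=b-\nabla\cdot A-As .
\]
The time reversal of $X$ is a diffusion with generator $\mathcal Gf=(-b+2\nabla\cdot(A\rho)/\rho)\cdot\nabla f+A:\nabla^2f$ \cite{hp}. The current velocity $v$ is smooth, and Theorem \ref{thm:harnack} shows that it is integrable against $\rho$. Hence its flow $\Phi_{t,t'}$ is defined $\rho_t$-almost everywhere and maps $\rho_t$ to $\rho_{t'}$ \cite[Proposition 8.1.8]{ags}. The split norm bounds give
\begin{equation}\label{eq:vs}
\begin{gathered}
|\nabla v|\le C(\sqrt n+|s|+|H|),\\
|v(t,y)-v(t,y')|\le C(\sqrt n+|s(t,y)|)|y-y'|+C|s(t,y)-s(t,y')| .
\end{gathered}
\end{equation}

\subsection{Learned score and cost}

Fix $T\ge1$ and $\delta,\varepsilon\in(0,\frac12]$. The learned score is any Borel function $\hat s$ with
\begin{equation}\label{eq:score}
\int_{\delta/2}^{T+1}\E|\hat s(t,X_t)-s(t,X_t)|^2\di t\le\eta^2 .
\end{equation}
A sampler knows $b$, $\sigma$ and $K$, receives one initial point, and learns about $\mu_0$ otherwise only by evaluating $\hat s$. Its cost is the number of evaluations. Draws from the known kernel $p_{t,t'}$ involve neither the data nor the network, and are not counted.

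\subsection{Normalization}\label{sec:norm}

Given $t_0\in[\delta,T]$, let $\tau=\min(t_0,1)/10$ and replace $X$ by $\tau^{-1/2}X_{t_0+(t-5)\tau}$, $t\in[0,10]$. The bounds on $\sigma^{-1}$ and on the split norms persist, and the integrated score error is unchanged. The remaining bounds become
\begin{equation}\label{eq:norm}
|\partial_t^lb(t,y)|\le B_l(\sqrt n+\sqrt\tau|y|),\qquad \|\sqrt\tau X_t\|_{L^p}\le Kp\sqrt n .
\end{equation}
We use these units until Theorem \ref{thm:total}. For $x=(t,y)$ and $w=(\theta,u)\in\R^{1+n}$, write
\[
x+w=(t+\theta/\sqrt n,\ y+u).
\]
The symbols $D$ and $\partial_w$ denote derivatives with respect to this $w$. Thus a time step of $n^{-1/2}$ has length one.

\section{Harnack inequalities for the forward process}

\subsection{Shifting the endpoint}

We steer the process so that its endpoint moves by a prescribed vector. With multiplicative noise, the energy of this control diverges logarithmically. We therefore mollify the endpoint first, and remove the mollification afterward.

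\begin{proposition}\label{prop:shift}
Let $t\in[1,9]$, $P\ge C\log(2n)$ and $a=e^{-P}$. Put $\rho^a_t=\rho_t*\mathcal N(0,aI)$ and $Y=X_t+\sqrt a\,\xi$, with $\xi$ an independent standard Gaussian. There is a random smooth function $R(w)$ with $R(0)=0$ such that
\begin{equation}\label{eq:rep}
\frac{D^m\rho^a}{\rho^a}(t,y)=\E\big[D^me^{R}(0)\mid Y=y\big],\qquad m\le P .
\end{equation}
Moreover $\|G\|_{L^P}\le P^C$, where
\[
G=\max\Big\{\frac{|DR(0)|}{\sqrt{n+1}},\ \max_{2\le m\le P}\|D^mR(0)\|_*^{1/m}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $q=8P^3$ and $\ell=c/q$, with $c=c(K)$ small. Parametrize $[t-\ell,t]$ by $r\in[0,\ell]$. For $w=(\theta,u)$ near zero, set $\chi=1+\theta/(\ell\sqrt n)$ and
\[
b^\theta(r,y)=\chi\, b(t-\ell+\chi r,y),\qquad\sigma^\theta(r,y)=\sqrt\chi\,\sigma(t-\ell+\chi r,y).
\]
Started at $X_{t-\ell}$, the SDE with these coefficients has law $\rho_{t+\theta/\sqrt n}$ at $r=\ell$. With $\gamma_r=\ell-r+a$ and $X^w_0=X_{t-\ell}$, define
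\[
\di X^w_r=b^\theta(r,X^w_r)\di r+\sigma^\theta(r,X^w_r)\di W_r+c^w_r\di r,\qquad
c^w_r=\frac{X^0_r+u-X^w_r}{\gamma_r},
\]
where $X^0$ is the original process. Put $g^w_r=\sigma^\theta(r,X^w_r)^{-1}c^w_r$, $\zeta^w=\sqrt a\,c^w_\ell$ and
\[
R(w)=-\int_0^\ell g^w_r\cdot\di W_r-\frac12\int_0^\ell|g^w_r|^2\di r-\zeta^w\cdot\xi-\frac12|\zeta^w|^2 .
\]
We have $Y+u=X^w_\ell+\sqrt a(\xi+\zeta^w)$. By Girsanov's theorem, under the weight $e^{R(w)}$ this variable has law $\rho^a_{t+\theta/\sqrt n}$. That is,
\[
\rho^a((t,y)+w)=\rho^a(t,y)\,\E[e^{R(w)}\mid Y=y].
\]
To justify this and differentiate it, condition on $X_{t-\ell}$. The pair $(X^0,X^w)$ has bounded diffusion coefficients and linearly growing drift under both measures, and $g^w$ grows linearly. The resulting Gaussian tails show that $e^{R(w)}$ has mean one, and has a moment of some order greater than one that is bounded near $w=0$. The derivatives in $w$ have all moments \cite{kunita}. So we may differentiate against test functions and then average over $X_{t-\ell}$, which gives \eqref{eq:rep}.

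From now on all derivatives are taken at $w=0$. Regard $b^\theta$, $\sigma^\theta$ and $(\sigma^\theta)^{-1}$ as functions of $(\theta,y)$. Their derivatives of order $1\le j\le P$ have split norm at most $P^{Cj}$, apart from the entry $\partial_\theta^jb^\theta$. To see this, split the tensor into $2^j$ blocks according to which slots are $\theta$. A flattening of a block either separates the other indices, in which case Assumption \ref{ass:coef} applies, or has only $\theta$-slots on one side. In the second case it is a Frobenius norm. This costs a factor $\sqrt n$, which the factor $n^{-1/2}$ in $\chi$ cancels. The inverse is handled by Lemma \ref{lem:tensor}(a). By \eqref{eq:norm}, the exceptional entry has $L^q$ norm at most $P^{Cj}$ along $X^0$.

Define
\[
N_m=\sup_r\|D^m(\theta,X^w_r)\|_{*,q/m},\qquad
S_m=\sup_r\Big(\|D^m[b^\theta(r,X^w_r)]\|_{*,q/m}+\|D^m[\sigma^\theta(r,X^w_r)]\|_{*,q/m}\Big).
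\]
The control satisfies $c^w_0=u/\gamma_0$ and
\[
\gamma_r\di c^w_r=[b^0(r,X^0_r)-b^\theta(r,X^w_r)]\di r+[\sigma^0(r,X^0_r)-\sigma^\theta(r,X^w_r)]\di W_r .
\]
Lemma \ref{lem:tensor}(b) and $X^w=X^0+u-\gamma c^w$ therefore give
\begin{equation}\label{eq:control}
\|D^mc^w_r\|_{*,q/m}\le\gamma_0^{-1}+C\sqrt q\,S_m\gamma_r^{-1/2},\qquad N_m\le4+C\sqrt{q\ell}\,S_m .
\end{equation}
By the Fa\`a di Bruno formula, Lemma \ref{lem:tensor}(a) and H\"older's inequality,
\[
S_m\le CN_m+P^{Cm}+\sum_{|\pi|\ge2}P^{C|\pi|}\prod_{B\in\pi}N_{|B|},
\]
where $\pi$ runs over partitions of $\{1,\dots,m\}$. The pure $\theta$-derivatives occur only in the term $P^{Cm}$, since $D^j\theta=0$ for $j\ge2$. In particular the coefficient of $N_m$ does not depend on $\ell$, and for small $c$ this term is absorbed by \eqref{eq:control}. Now $\sum_{|\pi|=j}\prod_B|B|!\le m!\,m^{j-1}$. Induction on $m$ then gives $N_m\le m!\,\Gamma^{2m-1}$, where $\Gamma$ is a large fixed power of $P$. Hence $N_m+S_m\le P^{Cm}$.

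As $c^0=0$, Leibniz's rule yields $\|D^mg_r\|_{*,q/m}\le P^{Cm}\gamma_r^{-1/2}$ and $\|D^m\zeta\|_{*,q/m}\le P^{Cm}$. As $g^0=0$, the tensor $D^m|g|^2$ is a sum of single contractions of $D^jg$ with $D^{m-j}g$, $0<j<m$, and the same holds for $\zeta$. Finally $\int_0^\ell\gamma_r^{-1}\di r\le P$. Apply Lemma \ref{lem:tensor} to the four terms of $R$, viewing $\xi$ as a Brownian increment. We obtain $\|D^mR\|_{*,P}\le P^{Cm}$ for $m\ge2$ and $\|DR\|_{L^P}\le P^C\sqrt n$, which bounds $G$.
\end{proof}

\subsection{The inequalities}

\begin{theorem}[Higher-order Harnack inequalities]\label{thm:harnack}
Let $t\in[1,9]$. For all $m,p\ge1$,
\begin{equation}\label{eq:crude}
\|D^m\rho/\rho\|_{L^p(\rho_t)}\le(2nmp)^{Cm}.
\end{equation}
Let $k\ge C\log(2n)$ and $M=k^C$. Then $\|s\|_{L^k(\rho_t)}\le M\sqrt n$. Moreover, with $\rho_t$-probability at least $1-e^{-k^3}$,
\begin{equation}\label{eq:harnack}
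(\partial_w-\alpha)^m\rho\ge-M^m\rho\qquad\text{for all }|w|\le1,\ |\alpha|\le e^k,\ m\in\{2,4,\dots,2k\}.
\end{equation}
\end{theorem}

\begin{proof}
For $mp\le P=\log(1/a)$, Proposition \ref{prop:shift} gives
\begin{equation}\label{eq:crudea}
\|D^m\rho^a/\rho^a\|_{L^p(\rho^a_t)}\le\big(m\sqrt{n+1}\,P^C\big)^m .
\end{equation}
Let $F^a=(\rho^a)^{1/p-1}D^m\rho^a$, with $m\ge0$. Since $\partial_a\rho^a=\frac12\Delta\rho^a$, \eqref{eq:crudea} and H\"older's inequality give $\|\partial_aF^a\|_{L^p(\di y)}\le(nP)^{C(m+2)}$ for $P\ge2p(m+2)$. This is integrable at $a=0$, so
\begin{equation}\label{eq:demollify}
\|F^a-F^0\|_{L^p(\di y)}\le e^{-P/2}\qquad\text{if }P\ge C(m+2)(p+m+\log 2n).
\end{equation}
Together with \eqref{eq:crudea}, the smallest admissible $P$ gives \eqref{eq:crude} and the bound on $s$.

Now take $P=k^4$. Put $V=DR(0)[w]-\alpha$ and $E_j=\partial_z^j\exp(R(zw)-zDR(0)[w])|_{z=0}$. Then $E_0=1$, $E_1=0$ and $|E_j|\le(jG)^j$, and by \eqref{eq:rep},
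\[
\frac{(\partial_w-\alpha)^m\rho^a}{\rho^a}=\E\Big[\sum_{j=0}^m\binom mjV^{m-j}E_j\Bigm|Y\Big].
\]
Let $m$ be even. If $|V|\ge2m^2G$, the sum is at least $V^m(1-\sum_{j\ge2}2^{-j})\ge0$. Otherwise it is at least $-(3m^2G)^m$. By Markov's inequality, $\E[G^P\mid Y]\le(eP^C)^P$ except with probability $e^{-P}$. So \eqref{eq:harnack} holds for $\rho^a$, with a constant $k^C$, outside a set of $\rho^a_t$-probability $e^{-P}$.

By \eqref{eq:demollify} with $p=1$, this set has $\rho_t$-probability at most $2e^{-P/2}$. For the same reason, $|D^j\rho^a-D^j\rho|\le e^{-P/4}\rho$ for all $0\le j\le2k$, except with $\rho_t$-probability $(2k+1)e^{-P/4}$. Since $(1+e^k)^{2k}e^{-P/4}\le1$, doubling the constant proves \eqref{eq:harnack}.
\end{proof}

\subsection{Dissipation of the Fisher information}

For the OU process the next estimate is the basis of the linear bounds in \cite{benton,conforti}. State-dependent noise adds a forcing term, which the case $m=2$ of \eqref{eq:harnack} controls.

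\begin{lemma}\label{lem:energy}
With $M$ as above and $0<r\le1$,
\[
\int_1^9\E|H(t,X_t)|^2\di t\le CM^4n,\qquad
\int_1^8\E|s(t+r^2,X_{t+r^2})-s(t,X_t)|^2\di t\le CM^4nr^2 .
\]
\end{lemma}

\begin{proof}
The integrations by parts below are justified by \eqref{eq:crude}. Let $\kappa$ be the operator norm of the negative part of $H$. Apply \eqref{eq:harnack} with $m=2$ and $\alpha=\partial_w\log\rho$ where $|s|\le e^k$, and use \eqref{eq:crude} on the exceptional set. This gives $\|\kappa\|_{L^2(\rho_t)}\le2M^2$.

Differentiate the Fokker--Planck equation and use $\mathcal L(f\rho)=f\mathcal L\rho+\rho\,\mathcal Gf$ to get
\[
\partial_ts_i=\mathcal Gs_i+\Xi_i,\qquad \Xi_i=\frac{\nabla\cdot(\rho f_i)}{\rho},\qquad
f_i=-\partial_ib+\nabla\cdot\partial_iA+(\partial_iA)s .
\]
Two integrations by parts give $\E\,\Xi_i^2=\E\tr((\nabla f_i)^2)-\E\,H[f_i,f_i]$. The split norm bounds give
\[
\sum_i|f_i|^2\le C(n+|s|^2),\qquad\sum_i|\nabla f_i|^2\le C(n+|s|^2+|H|^2).
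\]
Hence $\E|\Xi|^2\le C\,\E|H|^2+CM^4n$. By ellipticity and Young's inequality,
\[
\frac{\di}{\di t}\E|s|^2=-2\,\E\tr(HAH)+2\,\E[s\cdot\Xi]\le-\frac1C\,\E|H|^2+CM^4n .
\]
Integration proves the first claim. Along the reversed process, $s$ has drift $-\Xi$ and diffusion coefficient $H\sigma$. So the mean square of its increment over $[t,t+r^2]$ is at most $C\int_t^{t+r^2}\E(|H|^2+|\Xi|^2)$. Integrating in $t$ proves the second claim.
\end{proof}

\section{Error analysis of the adaptive scheme}

The parameters are
\[
Q=\Big(\frac{C_0nT}{\delta\varepsilon}\Big)^2,\qquad J=\lceil C_1\log Q\rceil,\qquad\omega=2^{-J},\qquad k=100J .
\]
Constants denoted $C$ do not depend on $C_0$ or $C_1$. We choose $C_1$ large, and then $C_0$ so large that each fixed power of $k$ appearing below is at most $Q$. We assume $\eta^2\le\omega^{10}$. Let $L=CkM\sqrt n$, so that $\rho_t(|s|+|v|>L)\le e^{-k}$ by Theorem \ref{thm:harnack} and \eqref{eq:norm}.

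\subsection{Regularity along small displacements}

Call $x=(t,y)$ a \emph{bulk} point if $\rho(x)\ge e^{-Q/2}$ and $|y|\le Q$.

\begin{lemma}\label{lem:bulk}
For $t\in[1,9]$, non-bulk points have $\rho_t$-probability at most $e^{-k}$, and $\rho\le Q^{CQ}$. Wherever $\rho\ge e^{-Q}$, we have $|D^m\rho/\rho|\le Q^{Cm}$ for $1\le m\le2k+1$. Consequently $s$, $v$ and their first two derivatives are bounded by $Q^C$ within distance $Q^{-C}$ of any bulk point with $t\in[2,8]$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:norm} and the volume bound $(2Q)^n$. For $p\ge2n$, Morrey's inequality on unit cubes gives $\sup|F|\le C\sqrt n(\|F\|_{L^p}+\|\nabla F\|_{L^p})$. Apply it with $p=Q$ to $F=\rho^{1/p-1}D^m\rho$, $m\ge0$, and use \eqref{eq:crude}. The case $m=1$ shows that $\rho\ge e^{-Q}$ near a bulk point.
\end{proof}

A \emph{displacement of size $\vartheta$} on a Borel set $E\subset\R^n$ is a map $w(y)=(\theta,u(y))$ such that $\theta$ is a constant with $|\theta|\le\vartheta$, $u$ is smooth, and for $y,y'\in E$,
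\[
|u(y)|\le\vartheta,\qquad|\nabla u(y)|\le\vartheta,\qquad|u(y)-u(y')|\le\vartheta|y-y'| .
\]
We call it \emph{small} if $\vartheta\le k^{-C}$ for a sufficiently large $C$.

\begin{lemma}\label{lem:transport}
Let $t\in[3,6]$, $Y\sim\rho_t$, $x=(t,Y)$, and let $w$ be a small displacement on $E$. For $0\le\phi\le1$,
\begin{equation}\label{eq:dom}
\E[\phi(Y+u(Y));\,Y\in E]\le e\int\phi\,\rho_{t+\theta/\sqrt n}\di y+Ce^{-k}.
\end{equation}
Outside a subset of $E$ of probability $Ce^{-k}$,
\begin{equation}\label{eq:taylor}
\Big|\log\rho(x+w)-\sum_{m=0}^k\frac1{m!}D^m\log\rho(x)[w,\dots,w]\Big|\le2^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar w=(\bar\theta,\bar u)=w/(4\vartheta)$ and, for $|z|\le1$,
\[
\Lambda(z)=\log\frac{\rho(x+z\bar w)\det(I+z\nabla\bar u)}{\rho(x)} .
\]
The map $y\mapsto y+z\bar u(y)$ is injective on $E$. By change of variables, for $\phi\ge0$,
\begin{equation}\label{eq:cov}
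\E[e^{\Lambda(z)}\phi(Y+z\bar u(Y));\,Y\in E]\le\int\phi\,\rho_{t+z\bar\theta/\sqrt n}\di y .
\end{equation}
So, outside a subset of $E$ of probability $Ce^{-k}$, the point $x$ is bulk and
\begin{equation}\label{eq:seg}
\int_{-1}^1e^{\Lambda}\di z\le e^k,\qquad
\int_{-1}^1e^{\Lambda}\,\mathbf 1\{\text{\eqref{eq:harnack} fails at }x+z\bar w\}\di z\le e^{k-k^3}.
\end{equation}
Fix such an $x$. Where $\Lambda\ge-3$ we have $\rho(x+z\bar w)\ge e^{-Q}$. There, by Lemma \ref{lem:bulk}, $\Lambda$ is $Q^C$-Lipschitz, and each ratio $(\partial_{\bar w}-\alpha)^m\rho/\rho$ in \eqref{eq:harnack} is $e^{Ck^2}$-Lipschitz in $z$. By \eqref{eq:seg}, every $z$ with $\Lambda(z)\ge-1$ is within $Ce^{k-k^3}$ of a point where \eqref{eq:harnack} holds. Hence \eqref{eq:harnack} holds in direction $\bar w$, with constant $2M$, wherever $\Lambda\ge-1$. In particular $\Lambda''\ge-5M^2$ there, since the log-determinant contributes at least $-1$.

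Let $M'=5M^2+8k$. Suppose that $|z_0|\le\frac12$, $\Lambda(z_0)\ge-1$ and $|\Lambda'(z_0)|\ge M'$. Moving uphill from $z_0$, the slope then stays above $8k$ over a distance $\frac12$, contradicting \eqref{eq:seg}. Since $\Lambda(0)=0$, it follows that $|\Lambda|\le1$ on $[-r,r]$, where $r=1/M'$. Taking $z=4\vartheta$ in \eqref{eq:cov} proves \eqref{eq:dom}.

Let $f(z)=e^{z\nabla\cdot\bar u}\rho(x+z\bar w)/\rho(x)$. Since $|\log\det(I+B)-\tr B|\le|B|^2$ for $|B|\le\frac12$, we have $e^{-2}\le f\le e^2$ on $[-r,r]$. The Harnack inequality with $\alpha=-\nabla\cdot\bar u$ gives $f^{(m)}\ge-e^2(2M)^m$ there, for even $m\le2k$. So $g=f+e^2(2M)^mz^m/m!$ has a nondecreasing derivative of order $m-1$.

By the mean value theorem for finite differences, each of $[-r,-r/2]$ and $[r/2,r]$ contains a point where $|g^{(m-1)}|\le(4m/r)^{m-1}\sup|g|$. By monotonicity the same bound holds between them. Thus $|f^{(m-1)}|\le k^{Cm}$ on $[-r/2,r/2]$. Finite differences also bound $f^{(m-2)}$ at one point of this interval, and hence on all of it. Therefore $|f^{(j)}|\le k^{Cj}$ for $1\le j\le k+1$, and $|(\log f)^{(k+1)}|\le k^{C(k+1)}$. Taylor's theorem at $z=4\vartheta$ gives \eqref{eq:taylor}.
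\end{proof}

\begin{lemma}\label{lem:poly}
Let $F$ be $v$ or $\nabla v$. To each $x$ one can assign a polynomial map $\Pi^F_x$ on $\R^{1+n}$, of degree at most $2k$, with the following property. For every small displacement as in Lemma \ref{lem:transport},
\[
|F(x+w)-\Pi^F_x(x+w)|\le Q^C2^{-k/3}
\]
outside a subset of $E$ of probability $Q^C2^{-k/3}$.
\end{lemma}

\begin{proof}
Let $\iota=2^{-k/3}$. By \eqref{eq:dom} we may assume that $x+w$ is bulk. Then $s$ and $H$ at $x+w$ are within $Q^C\iota$ of difference quotients of $\log\rho$ at the points $x+w+e$, where $e\in\{0,\iota e_i,\iota e_i+\iota e_j\}$ is a spatial shift. Apply \eqref{eq:taylor} to the displacement $w(\cdot-e)$ on $E+e$. Translation by $e$ changes $\rho_t$ by at most $|e|\,\E|s|$ in total variation. So, except with probability $Q^C\iota$, all these values are within $2^{-k}=\iota^3$ of the Taylor polynomials based at $x+e$. This approximates $s$ and $H$ within $Q^C\iota$ by polynomials of degree $k$ that depend only on $x$.

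By Assumption \ref{ass:coef}, the coefficients $b$, $A$ and their first two derivatives are within $Q^C(k^C\vartheta)^k\le Q^C2^{-k}$ of their Taylor polynomials of degree $k$. Substitute these approximations into $v$ and $\nabla v$.
\end{proof}

\subsection{The sampler}

\emph{An explicit Runge--Kutta step.} To follow the flow from $(t,y)$ back to time $t-h$, we compute the Taylor coefficients of the trajectory by a discrete Cauchy formula. Values at complex points are replaced by extrapolation from real points. Let $N=2k^2+1$, let $\zeta_l$ run over the $N$th roots of unity, and for integers $|j|\le k$ put
\[
\pi_j(\zeta)=\operatorname{Re}\zeta+j\operatorname{Im}\zeta,\qquad
c_j=\prod_{|j'|\le k,\ j'\ne j}\frac{\mathrm i-j'}{j-j'} .
\]
Then $|c_j|\le\prod_{l\ge1}(1+l^{-2})\le4$, because $(k+j)!\,(k-j)!\ge k!^2$. Define successively the nodes and coefficients
\begin{equation}\label{eq:rk}
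\begin{aligned}
x_{m,l,j}&=\Big(t-2h\pi_j(\zeta_l),\ y+\sum_{i=1}^m\pi_j(\zeta_l^i)u_i\Big),&&0\le m\le k,\\
u_{m+1}&=-\frac{2h}{(m+1)N}\sum_{l,j}\operatorname{Re}(c_j\zeta_l^{-m})\,v(x_{m,l,j}),&&0\le m<k .
\end{aligned}
\end{equation}
Put $y_m(\zeta)=y+\sum_{i=1}^mu_i\zeta^i$. The result of the step is $y_k(\frac12)$. By Lagrange interpolation, every polynomial $\Pi$ of degree at most $2k$ satisfies
\begin{equation}\label{eq:exact}
\sum_jc_j\Pi(x_{m,l,j})=\Pi(t-2h\zeta_l,\,y_m(\zeta_l)).
\end{equation}
List the nodes as $x_1,x_2,\dots$ in order of increasing $m$. The position of each node has the form
\begin{equation}\label{eq:rows}
y+h\sum_ia_iv(x_i),\qquad\sum_i|a_i|\le48k^3,
\end{equation}
with fixed coefficients $a_i$ and only earlier nodes. The same form holds for $y_k(\zeta)$, $0\le\zeta\le\frac12$.

\emph{A test.} One \emph{round} at $(t,y)$ with threshold $\lambda$ evaluates $S=\hat s(t,y+\omega\xi)$ and $S'=\hat s(t,y+\omega\xi')$, with independent standard Gaussians $\xi,\xi'$. For each $r=1,\frac12,\dots,2^{-J}$ it also draws $Y_r\sim p_{t,t+r^2}(y,\cdot)$ and evaluates $S_r=\hat s(t+r^2,Y_r)$. The round passes if
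\[
|S'-S|\le\lambda\omega\qquad\text{and}\qquad|S_r-S|\le\lambda r\quad\text{for all these }r.
\]
Let $\beta(t,y)$ be the probability that it passes.

\emph{An attempt} on $I=[t-h,t]$ from $y$ uses $\lambda=1/(k^{C_2}h)$ and computes \eqref{eq:rk} with two changes. At each node it runs $k$ independent rounds, and rejects as soon as one fails. In place of $v$ it uses $b-\nabla\cdot A-A\hat s$, evaluated after adding fresh $\mathcal N(0,\omega^6I)$ noise to the position of the node. If all rounds pass, it accepts, and moves to the computed $y_k(\frac12)$ plus $\mathcal N(0,\omega^4I)$ noise.

\emph{A block.} To process an interval, make an attempt on it. After a rejection, keep the state and process the two halves, the later one first. If $h\le Q^{-C_3}$, do nothing after a rejection. A block carries a state from time $5$ to time $4$ as follows.
\begin{enumerate}
\item Draw $U$ uniformly from $[0,1]$ and run the forward process from $5$ to $5+U$.
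\item Cut $[3+U,5+U]$ into $\lceil2Lk^{C_2}\rceil$ equal intervals and process them from right to left.
\item Run the forward process from $3+U$ to $4$.
\end{enumerate}
The constants $C_2$ and $C_3$ are large, depend only on $K$, and are fixed before $C_1$. Always $\lambda\ge L$, and there are at most $Q^C$ possible intervals. Every possible query time is $U$ plus a constant and lies in $[2,8]$. In the rest of this section all expectations include the average over $U$. A quantity is \emph{negligible} if it is at most $Q^C\omega$.

\subsection{Error of one attempt}

Call $(t,y)$ \emph{clean} if it is bulk, if $|s|+|v|\le L$ there, and if
\[
\Prob_\xi\big(|\hat s-s|(t,y+r\xi)>\omega^3\big)\le r\qquad\text{for }r\in\{\omega,\omega^3\}.
\]
Call it \emph{good} if it is clean and $\beta(t,y)\ge0.99$.

\begin{lemma}\label{lem:test}
Let $t$ be a node time and $Y\sim\rho_t$.

(a) The function $\beta(t,\cdot)$ is $Q^C/\omega$-Lipschitz, and $(t,Y)$ is clean except with negligible probability.

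(b) If $(t,y)$ and $(t,y')$ are good, then $|\nabla v(t,y)|\le C\lambda$ and $|v(t,y)-v(t,y')|\le C\lambda|y-y'|$.

(c) $\E[1-\beta(t,Y)]\le k^Cn/\lambda^2+Q^C\omega$. The first term can be dropped if $\lambda\ge Q^C$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:overlap} and Pinsker's inequality, the law of each query point is $C/\omega$-Lipschitz in $y$ for total variation. Next, $\TV(\rho_t*\mathcal N(0,r^2I),\rho_t)\le r^2\|\Delta\rho_t\|_{L^1}\le Q^Cr^2$. So the probability in the definition of cleanness has mean at most $Q^Cr^2+\eta^2\omega^{-6}$, and Markov's inequality applies.

(b) By Lemma \ref{lem:bulk}, at a clean point $|S-s(t,y)-\omega H\xi|\le\omega$ except with negligible probability, and likewise for $S'$. Thus $|H(\xi-\xi')|\le\lambda+2$ with probability at least $0.98$. By the Paley--Zygmund inequality, $|H(\xi-\xi')|\ge|H|$ with probability at least $1/12$. Hence $|H|\le\lambda+2$. It follows that for each $r$,
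\[
\Prob\big(|S_r-s(t,y)|\le C\lambda r\big)\ge0.9 .
\]
By \eqref{eq:overlap} there is $c=c(K)>0$ such that the laws of $Y_r$ from $y$ and from $y'$ are within total variation $\frac12$ when $|y-y'|\le cr$. Some value of $S_r$ is then within $C\lambda r$ of both $s(t,y)$ and $s(t,y')$. This proves $|s(t,y)-s(t,y')|\le C\lambda|y-y'|$ for $c\omega\le|y-y'|\le c$. At smaller distances use $|H|\le\lambda+2$ and Lemma \ref{lem:bulk}. At larger distances use $|s|\le L\le\lambda$. Now apply \eqref{eq:vs}.

(c) The point $Y_r$ has law $\rho_{t+r^2}$. By \eqref{eq:score} and (a), except with negligible probability, a failed round forces one of
\[
|H\xi|,\qquad|H\xi'|,\qquad r^{-1}|s(t+r^2,Y_r)-s(t,Y)|
\]
to exceed $\lambda/3$. Chebyshev's inequality and Lemma \ref{lem:energy} give the first claim. Except with negligible probability, $(t,Y)$ and all $(t+r^2,Y_r)$ are bulk, $|\xi|+|\xi'|\le Q$, and $|Y_r-Y|\le Qr$. Lemma \ref{lem:bulk} then bounds the three quantities by $Q^C$, which gives the second claim.
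\end{proof}

Part (b) compares any two good points, whatever lies between them. This makes the node maps injective, so that by \eqref{eq:dom} the queries fall where $\hat s$ was trained.

\begin{proposition}\label{prop:attempt}
For each possible interval $I=[t-h,t]$ there are a function $p_I:\R^n\to[0,1]$ and a set $\mathcal E_I$ with the following properties, where $Y\sim\rho_t$.

(a) Except with negligible probability, the attempt from $Y$ can be coupled to agree with an ideal attempt. The ideal attempt accepts with probability $p_I(Y)$ and then moves to $\Phi_{t,t-h}(Y)+\omega^2\xi$.

(b) $\E[p_I(Y);\,Y\notin\mathcal E_I]$ is negligible.

(c) If $y\in\mathcal E_I$, $t'\in I$ and $|z-\Phi_{t,t'}(y)|\le Q\omega^2$, then $|p_I(\Phi_{t',t}(z))-p_I(y)|\le Q^C\omega$.

(d) $\E[1-p_I(Y)]\le k^Cnh^2+Q^C\omega$. The first term can be dropped if $h\le Q^{-C_3}$.
\end{proposition}

\begin{proof}
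Let $x_i(y)$ be the nodes \eqref{eq:rk} computed with the true $v$, and put $p_I(y)=\prod_i\beta(x_i(y))^k$. Let $E_i$ be the set of $y$ for which all nodes before $x_i$ are good, and $E$ the set for which all nodes are good. By \eqref{eq:rows}, Lemma \ref{lem:test}(b) and induction, $x_i$ is a displacement of $(t,y)$ of size $Ck^3h\lambda=Ck^{3-C_2}$ on $E_i$. For large $C_2$ it is small. The same is true on $E$ of each point $(t-2h\zeta,y_k(\zeta))$ with $0\le\zeta\le\frac12$.

Considering the first node that is not good gives
\[
1-p_I\le\sum_i\mathbf 1_{E_i}\Big((k+100)(1-\beta(x_i))+\mathbf 1\{x_i\text{ is not clean}\}\Big).
\]
So (d) follows from \eqref{eq:dom} and Lemma \ref{lem:test}(a),(c). By the same results, the first node that is not good, if there is one, is clean except with negligible probability. In that case $p_I\le0.99^k\le\omega$. Hence $\E[p_I(Y);\,Y\notin E]$ is negligible.

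Take a grid of mesh $2^{-k/6}$ in $[0,\frac12]$. Let $\mathcal E_I$ consist of those $y\in E$ for which the curve points at grid values are bulk, and the estimates of Lemma \ref{lem:poly} hold at these points and at all nodes. By a union bound, $E\setminus\mathcal E_I$ has probability at most $Q^C2^{-k/6}$. This proves (b).

Fix $y\in\mathcal E_I$. The polynomial $\zeta\mapsto\Pi^F_{(t,y)}(t-2h\zeta,y_k(\zeta))$ has degree less than $N$, so its coefficients are given by the discrete Fourier transform of its values at the $\zeta_l$. By \eqref{eq:exact} with $m=k$, they are bounded by $CkL$ for $F=v$, and by $Ck\lambda$ for $F=\nabla v$. The coefficient of $\zeta^m$ is unchanged if $y_k$ is replaced by $y_m$. So, by \eqref{eq:rk} and \eqref{eq:exact}, the first $k$ coefficients of $y_k'+2h\Pi^v_{(t,y)}(t-2h\zeta,y_k)$ are at most $Q^C2^{-k/3}$. The others contribute at most $Q^C2^{-k}$ on $[0,\frac12]$. Pass from $\Pi^F$ to $F$ on the grid, and use Lemma \ref{lem:bulk} between grid points. This gives
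\[
|y_k'(\zeta)+2hv(t-2h\zeta,y_k(\zeta))|\le Q^C2^{-k/6},\qquad0\le\zeta\le\tfrac12,
\]
and $|\nabla v|\le Ck\lambda$ in a tube of radius $Q^{-C}$ around the curve.

Since $Ck\lambda h\le\frac12$, Gr\"onwall's inequality keeps the exact trajectory within $\omega^3$ of the curve. For $z$ as in (c), it also shows that $y'=\Phi_{t',t}(z)$ satisfies $|y'-y|\le2Q\omega^2$. As $|\nabla v|\le C\lambda$ near each good node, \eqref{eq:rows} gives $|x_i(y')-x_i(y)|\le2|y'-y|$ by induction. Lemma \ref{lem:test}(a) now proves (c).

For (a), we show by induction that each computed node $\hat x_i$ is within $\omega^3$ of $x_i$, as long as the earlier nodes are good. Suppose this holds for $\hat x_i$ and that $x_i$ is good. Moving the mean of a Gaussian by at most one standard deviation turns a probability $p$ into at most $\sqrt{ep}$. So cleanness gives $|\hat s-s|\le\omega^3$ at the perturbed query point, except with negligible probability. Also $|\nabla v(x_i)\xi|\le k|\nabla v(x_i)|$ except with probability $2e^{-k^2/4}$. By Taylor's theorem, the velocity used is then within $Ck\lambda\omega^3$ of $v(x_i)$. By \eqref{eq:rows}, the next node and the result deviate by at most $Ck^4h\lambda\omega^3\le\omega^3$.

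By Lemma \ref{lem:test}(a), the outcomes of the rounds at $\hat x_i$ can be coupled with those at $x_i$, with negligible failure probability. If a node is not good, both attempts have rejected by the first such node, except with negligible probability. If $Y\in\mathcal E_I$ and both accept, the means of the final Gaussians differ by at most $2\omega^3$. Their standard deviation is $\omega^2$, so they can be coupled with failure probability $2\omega$.
\end{proof}

\subsection{Total error}

We return to the original units. The full sampler starts at $t_0=T$ from a law $\rho_0'$. While $t_0>\delta$, it runs a block in the normalization of Section \ref{sec:norm}, which lowers $t_0$ by $\tau$. It then runs the forward process up to time $\delta$. Finally, with probability $\omega$, it replaces its state by a standard Gaussian vector. Let $\rho'$ be the output law.

\begin{theorem}[Total error and cost]\label{thm:total}
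Let Assumptions \ref{ass:coef} and \ref{ass:data} hold, and put $\Theta=nT/(\delta\varepsilon)$. There is $C=C(K)$ such that, if \eqref{eq:score} holds with $\eta\le\Theta^{-C}$, then
\[
\DKL(\rho_\delta\,\|\,\rho')\le\DKL(\rho_T\,\|\,\rho_0')+\varepsilon .
\]
The expected number of score evaluations is at most
\[
CT\sqrt n\,(\log\Theta)^C+\Theta^C\,\TV(\rho_T,\rho_0').
\]
\end{theorem}

\begin{proof}
Consider one block started from the exact law, and let $Y_t\sim\rho_t$ be a trajectory of the flow $\Phi$. For a possible interval $I=[t_I^-,t_I^+]$ put
\[
F_I=\prod_{I'\supsetneq I}\big(1-p_{I'}(Y_{t^+_{I'}})\big),
\]
the product being over the ancestors of $I$ under bisection. Let $\nu_I^\pm$ be the law of $Y_{t_I^\pm}$ weighted by $F_I$. Let $\mathsf K_I$ be the Markov kernel that processes $I$, and put $e_I=\|\nu_I^+\mathsf K_I-\nu_I^-\|_1$.

Since $\nu_I^+\le\rho_{t_I^+}$, Proposition \ref{prop:attempt}(a) lets us replace the attempt on $I$ by the ideal one at negligible cost. The accepted mass is then $(g\rho)*\mathcal N(0,\omega^4I)$. Here $\rho=\rho_{t_I^-}$, and $g$ is $F_Ip_I(Y_{t_I^+})$ viewed as a function of $Y_{t_I^-}$.

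We claim that this convolution has a negligible effect. Apply Proposition \ref{prop:attempt}(c) to each factor of $g$ when one of two nearby points comes from $\mathcal E_{I'}$, and apply (b) when neither does. For $|e|\le Q\omega^2$ this gives
\[
|g(z+e)-g(z)|\le Q^C\omega+\psi(z)+\psi(z+e),
\]
where $\psi\ge0$ and $\int\psi\rho$ is negligible. Therefore
\[
\|(g\rho)(\cdot+e)-g\rho\|_1\le|e|\,\E|s|+\int|g(z+e)-g(z)|\min\{\rho(z),\rho(z+e)\}\di z
\]
is negligible. Averaging over $e=\omega^2\xi$ proves the claim.

The rejected mass is $\nu^+_{I_1}$, where $I_1$ and $I_2$ are the later and earlier halves of $I$. Also $\nu^-_{I_1}=\nu^+_{I_2}$ and $\nu^-_{I_2}+g\rho=\nu^-_I$. Hence $e_I$ is at most $e_{I_1}+e_{I_2}$ plus a negligible term. On the shortest intervals, the rejected mass is itself negligible by Proposition \ref{prop:attempt}(d). There are at most $Q^C$ intervals, so the block has negligible error in total variation.

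The same recursion shows that the law of the state on entering $I$ differs negligibly from $\nu_I^+$. So an interval of length $h$ is reached and split with probability at most $k^Cnh^2+Q^C\omega$. There are $2/h$ possible intervals of length $h$, and the initial length $h_0$ is of order $1/(Lk^{C_2})$. The expected number of attempts is thus at most
\[
\frac2{h_0}+\sum_{h=h_0,\,h_0/2,\,\dots}\frac4h\,k^Cnh^2+1\le k^C\sqrt n .
\]
Each attempt uses $k^C$ evaluations, and there are at most $C(T+\log(1/\delta))$ blocks. No run uses more than $Q^C$ evaluations. So changing the input law of a block changes the expected cost by at most $Q^C$ times the total variation distance. This proves the cost bound.

Let $\tilde\rho$ be the output law when $\rho_0'=\rho_T$. We have shown that $\Delta:=\TV(\tilde\rho,\rho_\delta)\le Q^C\omega$. Put $f=\log\max\{\rho_\delta/\rho',\omega\}$. The Donsker--Varadhan inequality and data processing give
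\[
\int f\,\tilde\rho\le\DKL(\tilde\rho\,\|\,\rho')+\log(1+\omega)\le\DKL(\rho_T\,\|\,\rho_0')+\omega .
\]
Since $\rho'\ge\omega\,\mathcal N(0,I)$, Lemma \ref{lem:bulk} and Assumption \ref{ass:data} give $\|f_+\|_{L^2(\rho_\delta)}\le Q^C$. Consequently
\[
\DKL(\rho_\delta\,\|\,\rho')\le\int f\,\rho_\delta\le\int f\,\tilde\rho+Q^C\sqrt\Delta+\Delta\log(1/\omega).
\]
For large $C_1$ the error terms sum to at most $\varepsilon$. With $C_0$ and $C_1$ now fixed, $Q$ and $\omega^{-1}$ are at most fixed powers of $\Theta$, and $k$ is at most a constant times $\log\Theta$.
\end{proof}

\begin{remark}
Suppose the forward process has an invariant law $\rho_\infty$, not necessarily Gaussian, with $\DKL(\rho_T\,\|\,\rho_\infty)\le(2n)^Ce^{-T/C}$, and that Assumption \ref{ass:data} holds uniformly in $T$. Take $\rho_0'=\rho_\infty$ and $T$ a large multiple of $\log(n/\delta\varepsilon)$. Then the total KL error is at most $2\varepsilon$, and the expected cost is $\sqrt n\,\mathrm{polylog}(n/\delta\varepsilon)$.
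\end{remark}

\section{Optimality across forward processes}

The argument of \cite{xp} needs the log-likelihood of a noisy observation to fluctuate by about $\sqrt n$. Theorem \ref{thm:harnack} supplies this for every process in our class. In this section constants depend on $K$ and $T$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(b,\sigma)$ satisfy Assumption \ref{ass:coef} and let $T\ge1$. There are $\delta_0>0$ and $C$ such that the following holds for $\delta\le\delta_0$ and $0<\eta\le\frac12$. Suppose that a sampler, given one exact sample of $\rho_T$, has total variation error less than $\frac12$ from $\rho_\delta$ for every $\mu_0$ on $[-1,1]^n$ and every $\hat s$ satisfying \eqref{eq:score}. Then on some such input its expected number of evaluations is at least
\[
\sqrt n\,\Big(\log\frac n{\eta\delta}\Big)^{-C}-1 .
\]
\end{theorem}

\begin{proof}
Let $k$ be a large constant times $\log(n/\eta\delta)$. We may assume that $n$ is large and $k\le n$, since otherwise the bound is trivial. Let $Z$ be uniform on $[-r,r]^n$, with $r$ a small constant. Let $\rho^0_t$ be the marginals of the process started from $Z$. Draw $m$ uniformly from $\{n+1,\dots,2n\}$, and let $\mu_0$ be uniform on a \emph{code} of $2^m$ independent copies $z_i$ of $Z$. Write $p_t=p_{0,t}$ and $\psi_t(z,y)=\nabla_y\log p_t(z,y)$.

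\emph{The initial sample carries little information.} Let $\imath=\log(p_1(Z,X_1)/\rho^0_1(X_1))$, with $X_0=Z$. By \eqref{eq:overlap} and convexity, $\E\,\imath_+\le Cr^2n+1$. So $\Prob(\imath>n/2)\le0.01$ for small $r$. Truncating the likelihood ratios at $e^{n/2}$ and computing a variance gives
\[
\E\|\rho_1-\rho_1^0\|_1\le2\,\Prob(\imath>n/2)+(e^{n/2}2^{-n})^{1/2}\le0.04 .
\]
By data processing, $\E\,\TV(\rho_T,\rho_T^0)\le0.02$.

\emph{Concentration.} The martingale $P_{t',t}f(X_{t'})$, the Burkholder inequality and \eqref{eq:grad} give, for a fixed starting point $z$ in the cube,
\begin{equation}\label{eq:poincare}
\|f(X_t)-\E f(X_t)\|_{L^p}\le C\sqrt{pt}\,\|\nabla f(X_t)\|_{L^p},\qquad p\ge2 .
\end{equation}
Take $f=|\cdot-z|$ and $p=n$, and use $\E|X_t-z|\le C\sqrt{tn}$. For small $\delta_0$ we get
\begin{equation}\label{eq:near}
\Prob\big(|X_t-z|>r\sqrt n/100\big)\le e^{-n},\qquad t\le\delta_0 .
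\end{equation}
Let $\mathcal B$ be the union of the balls of radius $r\sqrt n/100$ around the codewords. By comparing volumes, any fixed point lies in $\mathcal B$ with probability at most $4^n(\sqrt{2\pi e}/200)^n\le10^{-n}$.

Assumption \ref{ass:data} holds for the process started at $z$. So Theorem \ref{thm:harnack} gives $\|\psi_t(z,X_t)\|_{L^k}\le k^C\sqrt{n/\min(t,1)}$. Let $t\ge\delta_0$. By \eqref{eq:poincare}, $\log p_t(z,X_t)$ is within $k^C\sqrt n$ of its mean $h_t(z)$ in $L^k$. Since $\int\nabla_zp_t\di y=0$, we have $\nabla h_t(z)=\nabla P_{0,t}f(z)$, where $f=\log p_t(z,\cdot)$ is held fixed. By \eqref{eq:grad}, $h_t$ is $k^C\sqrt n$-Lipschitz on the cube. As $Z$ is a Lipschitz image of a Gaussian vector, $h_t(Z)$ concentrates around its mean $\bar h_t$. Hence, for suitable $V=k^C\sqrt n$ and $B=k^C\sqrt{n/\delta}$, the pair $(Z,X_t)$ lies in
\[
\mathcal S_t=\{(z,y):\ |\log p_t(z,y)-\bar h_t|\le V,\ |\psi_t(z,y)|\le B\}
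\]
with probability at least $1-e^{-k}$. We take $B$ also to bound the $L^3$ norm of $\psi_t(z,X_t)$ for all $t\ge\delta/2$.

\emph{The learned score.} For $t\le\delta_0$ put $s^0=0$, and let $\hat s=s$ on $\mathcal B$ and $\hat s=s^0$ elsewhere. For $t>\delta_0$ put
\[
\pi(y)=\Prob((Z,y)\in\mathcal S_t),\qquad
s^0(t,y)=\frac{\E[(\mathbf 1_{\mathcal S_t}p_t\psi_t)(Z,y)]}{\E[(\mathbf 1_{\mathcal S_t}p_t)(Z,y)]},
\]
with $0/0=0$. Call $y$ \emph{sparse} if $2^m\pi(y)\le e^{4V+2k}$. Let $\hat s=s$ if $y$ is sparse and some $(z_i,y)$ lies in $\mathcal S_t$, and let $\hat s=s^0$ otherwise. Note that $s^0$ does not depend on the code or on $m$.

To bound the error for $t>\delta_0$, write $\rho_t(s-s^0)=2^{-m}\sum_ip_t(z_i,y)(\psi_t(z_i,y)-s^0)$. The terms outside $\mathcal S_t$ contribute at most $2Be^{-k/2}$ to $\E\int\rho_t|\hat s-s|$. The terms inside $\mathcal S_t$ matter only when $y$ is not sparse. Given $m$ they are independent and centered, so their contribution at $y$ is at most
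\[
2Be^{\bar h_t+V}\sqrt{2^{-m}\pi(y)}\le2Be^{-k}e^{\bar h_t-V}\pi(y)\le2Be^{-k}\rho_t^0(y).
\]
Thus $\E\int\rho_t|\hat s-s|\le4Be^{-k/2}$. For $t\le\delta_0$ the same bound follows from \eqref{eq:near}. Interpolating with $\|\hat s-s\|_{L^3(\rho_t)}\le2B$ gives
\[
\E\int\rho_t|\hat s-s|^2\le CB^2e^{-k/4}\le\frac{\eta^2}{n(T+1)} .
\]
At each time at which the squared error for the actual code exceeds $\eta^2/(T+1)$, redefine $\hat s(t,\cdot)=s(t,\cdot)$. For a fixed $t$ this happens with probability at most $1/n$. Now \eqref{eq:score} holds for every code.

\emph{Counting queries.} Fix $(t,y)$. The probability that $\hat s(t,y)\ne s^0(t,y)$ is at most
\[
\frac1n+10^{-n}+\frac1n\sum_m\min\{1,2^m\pi(y)\}\,\mathbf 1\{2^m\pi(y)\le e^{4V+2k}\}\le\frac{C(V+k)}n\le\frac{k^C}{\sqrt n},
\]
where the sum is absent for $t\le\delta_0$. Suppose the expected cost is at most $N$ for every code, and that $10Nk^C/\sqrt n\le0.1$. Run a second copy of the sampler, with the same random seed, on $s^0$ and a sample of $\rho_T^0$. This copy is independent of the code. Its initial sample can be coupled with the real one, failing with probability $0.02$. One of its first $10N$ queries would receive a different answer from $\hat s$ with probability at most $0.1$. The real run exceeds $10N$ queries with probability at most $0.1$. So the real output lies in $\mathcal B$ with probability at most $0.22+10^{-n}$. But $\rho_\delta(\mathcal B)\ge1-e^{-n}$ by \eqref{eq:near}. Hence the error exceeds $\frac12$ for some code, a contradiction.
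\end{proof}

\section{Conclusions}

With polynomially accurate scores, Theorems \ref{thm:total} and \ref{thm:lower} fix the cost of generation at $\sqrt n$ evaluations, up to logarithms, for each forward diffusion satisfying Assumption \ref{ass:coef}. The exponent has the same origin throughout the class. In one unit of time the forward process dissipates an amount of Fisher information of order $n$, and an adaptive high-order sampler pays the square root of this amount. It cannot pay less, because the entropy of the data ranges over an interval of length $n$, and one query inspects a window of width $\sqrt n$.

\subsection{Outlook and open problems}

\emph{Score error.} We require $\eta\le\Theta^{-C}$ with an unspecified exponent. Some polynomial smallness is necessary for a $\sqrt n$ bound, already in the linear case \cite{settling,wangzhang}. We do not know whether the sharp trade-off found there extends to general $(b,A)$.

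\emph{Practical schemes.} Our logarithmic factors are large, and the simulation of the forward kernel is not counted. The theorems determine the best possible number of network evaluations. They do not determine the dimension dependence of the Euler--Maruyama constant in \cite{wz}.

\emph{Rough and degenerate coefficients.} Split norm bounds are stronger than bounds on multilinear operator norms, and we use derivatives of logarithmic order. The control in Proposition \ref{prop:shift} also inverts $\sigma$. The optimal exponent is not settled here for merely Lipschitz coefficients or for nonlinear hypoelliptic processes.

\end{document}
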